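\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{df}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\te}{\theta}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\fin}{\hfill$\diamond$\par\medskip}

\begin{document}

\begin{center}
{\bf\Large Fiducial priors for real and conditionally reducible exponential families: a short proof of the characterization}

\vspace{4mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Veronese and Melilli characterized the conditionally reducible natural exponential families whose fiducial distribution is a Bayesian posterior: up to affine transformations, the conditional laws must be normal, gamma, Poisson, binomial or negative-binomial. We give a short proof which does not assume the one-dimensional characterization. Differencing the defining identity in the observation, and comparing three observations, determines the mean function at once. The argument uses no integral transform or two-variable functional equation, and it is the same for discrete, continuous and arbitrary generating measures. A single formula then gives the fiducial priors and shows their agreement with the reference prior for families with simple quadratic variance function. We also prove that one prior serves all values of the conditioning variables, and clarify the role of observations on the boundary of the support.
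\end{abstract}

\section{Introduction}

For a real statistic whose distribution function $F_\te(s)$ decreases in $\te$, \citet{Fisher1930} proposed to read $1-F_\te(s)$ as a distribution function for the parameter. No prior enters this construction, yet the result is sometimes a posterior distribution. The prior which produces it is then called \emph{fiducial}.

\citet{Lindley1958} determined when this happens in smooth continuous models, and found that among natural exponential families (NEFs) only the normal and the gamma qualify. \citet{VM2015} completed the list with the Poisson, binomial and negative-binomial families, and related the fiducial prior to the Jeffreys prior. \citet{VM2016}, hereafter VM, passed to a multidimensional parameter. Their main characterization, Proposition 11, identifies the \emph{conditionally reducible} NEFs which have a fiducial prior and, for the basic families with simple quadratic variance function, identifies this prior with the reference prior. Its proof is a reduction to the theorem of 2015, where the difficulty lies.

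The work closest to ours is \citet{Letac2018}, who solves the one-dimensional problem in the language of integral representations of $F_\te$. He proves two theorems: one for families on the integers, by generating functions, and one for a representation valid at every real $s$, by Laplace transforms. Each leads to an equation $(K(u)-K(v))/(u-v)=A(u)B(v)$, $v<u$. A separate lemma shows that its solutions are M\"obius functions, and an integration identifies the families. He remarks that merging the two theorems would be cumbersome. His is the simplest proof we have seen, and it is our term of comparison; the theorem of \citet{VM2015} is known to us through its statement in VM.

Here we reach the M\"obius form directly. Let $M'(\te)$ be the mean and $\pi$ a fiducial prior, and put
\[
f_s(\te)=\frac{M'(\te)-s}{\pi(\te)}.
\]
Subtracting the defining identity at neighbouring observations shows that $f_s'$ is a multiple of an exponential $e^{-\delta\te}$, where $\delta\ge0$ is the gap in the support to the left of $s$. But $f_s$ is affine in $s$, and different exponentials are linearly independent, so three observations force a common $\delta$. The mean is therefore a M\"obius function of $\te$ if $\delta=0$, and of $e^{-\delta\te}$ if $\delta>0$. These two steps replace both transforms and the lemma; only the final integration is shared with Letac. That the family is either continuous or lattice is a conclusion rather than an assumption.

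Section~\ref{sec:prel} fixes the definitions. Section~\ref{sec:main} states the results, first for real NEFs and then for conditionally reducible ones. Section~\ref{sec:ex} contains examples and Section~\ref{sec:concl} some closing comments. Appendix A1 lists the facts taken from the literature, and Appendix A2 gives the proofs.

\section{Preliminary results}\label{sec:prel}

Let $S$ have density $p_\te(s)=\exp\{\te s-M(\te)\}$ with respect to a measure $\nu$ on $\R$ which is not concentrated at one point. The family is regular, that is, its natural parameter space $\Theta$ is open. The sample size is fixed and absorbed in $M$. The (right) fiducial density is
\begin{equation}\label{h}
h_s(\te)=-\frac{\partial}{\partial\te}F_\te(s)=\int_{(-\infty,s]}(M'(\te)-t)\,p_\te(t)\,\nu(dt).
\end{equation}
Call $s$ \emph{admissible} if $0<F_\te(s)<1$, a condition free of $\te$. These are the values for which $h_s$ is a probability density \citep{Petrone2010}. It is then positive, as one sees from \eqref{h} when $s<M'(\te)$ and from the complementary integral otherwise. For all other $s$, $h_s$ vanishes identically.

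\begin{df}
A positive function $\pi$ on $\Theta$, not necessarily integrable, is a \emph{fiducial prior} if for $\nu$-almost every $s$ there is a constant $c(s)$ such that
\begin{equation}\label{def}
h_s(\te)=c(s)\,\pi(\te)\,p_\te(s),\qquad\te\in\Theta.
\end{equation}
\end{df}

Any prior measure whose posterior at one admissible $s$ is $h_s$ has a density proportional to $h_s(\te)/p_\te(s)$. Thus nothing is lost by considering positive functions, and $\pi$ is automatically smooth.

Replacing $F_\te(s)$ by $\Pr_\te\{S<s\}$ gives the left fiducial density $h_s^\ell$, and VM recommend the geometric mean $h_s^G\propto(h_sh_s^\ell)^{1/2}$. The latter is defined when $s$ is \emph{interior}, meaning that both $S<s$ and $S>s$ have positive probability. We write $\pi^\ell$ and $\pi^G$ for the corresponding fiducial priors.

Table~\ref{tab} lists the five families of interest. We call a real NEF \emph{classical} if it is the family of $S=a+bY$, with $b\ne0$ and $Y$ in the table. The natural parameters are then related by $\eta=b(\te-\te_0)$ for some $\te_0$. The \emph{span} of the family is $\delta=|b|$ in the discrete cases and $\delta=0$ in the continuous ones.

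\begin{table}[ht]
\caption{\emph{Five real NEFs with cumulant transform $rK(\eta)$, $r>0$}}\label{tab}
\begin{center}\small
\begin{tabular}{llll}
\hline
Family of $Y$ & $K(\eta)$ & Domain & $K''(\eta)^{1/2}$\\ \hline
Normal, variance $r$ & $\eta^2/2$ & $\R$ & $1$\\
Gamma, shape $r$ & $-\log(-\eta)$ & $\eta<0$ & $-1/\eta$\\
Poisson & $e^\eta$ & $\R$ & $e^{\eta/2}$\\
Binomial, $r$ trials ($r$ integer) & $\log(1+e^\eta)$ & $\R$ & $e^{\eta/2}/(1+e^\eta)$\\
Negative-binomial, index $r$ & $-\log(1-e^\eta)$ & $\eta<0$ & $e^{\eta/2}/(1-e^\eta)$\\ \hline
\end{tabular}
\end{center}
\end{table}

A regular NEF on $\R^d$ is conditionally reducible, or a cr-NEF \citep{CV2001}, if after a reparameterization its density is
\begin{equation}\label{cr}
p_{\bphi}(\bs)=\prod_{k=1}^d\exp\{\phi_ks_k-M_k(\phi_k;\bs_{[k-1]})\},\qquad\bphi\in\Phi_1\times\dots\times\Phi_d,
\end{equation}
where $\bs_{[k]}=(s_1,\dots,s_k)$ and the $k$-th factor is the density of $S_k$ given $\bS_{[k-1]}=\bs_{[k-1]}$. As in VM (Proposition 6), the open interval $\Phi_k$ is the natural parameter space of this conditional family. We allow the family to degenerate to a point mass for some $\bs_{[k-1]}$, as it does in the multinomial model.

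Formula \eqref{h}, applied to the $k$-th conditional family, gives a function $h_{\bs_{[k]}}(\phi_k)$. Call $\bs$ admissible, or interior, if every $s_k$ is so in its conditional family. The fiducial density of VM is defined for admissible $\bs$, and equals
\[
h_{\bs}(\bphi)=\prod_{k=1}^dh_{\bs_{[k]}}(\phi_k).
\]
Their proof compares it with a posterior factor by factor, and we do the same.

\begin{df}
A positive function $\pi(\bphi)$ is \emph{fiducial at} $\bs$ if, for each $k$, the ratio $h_{\bs_{[k]}}(\phi_k)/\{\pi(\bphi)p_{\bphi}(\bs)\}$ does not depend on $\phi_k$. It is a \emph{fiducial prior} if it is fiducial at almost every $\bs$.
\end{df}

At an admissible $\bs$ this says exactly that $h_{\bs}$ is the posterior density. At any other $\bs$ it constrains only the factors which do not vanish.

\section{Fiducial priors and objective Bayesian inference}\label{sec:main}

\subsection{Real natural exponential families}

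The first result is the characterization of \citet{Lindley1958} and \citet{VM2015}, with the priors collected in one formula. Nothing is assumed about the support or the smoothness of $\nu$.

\begin{prop}\label{prop:real}
A regular real NEF has a fiducial prior if and only if it is classical. In that case, if $\delta$ is its span,
\begin{equation}\label{priors}
\pi(\te)\propto M''(\te)^{1/2}e^{\delta\te/2},\qquad
\pi^\ell(\te)\propto M''(\te)^{1/2}e^{-\delta\te/2},\qquad
\pi^G(\te)\propto M''(\te)^{1/2}.
\end{equation}
In particular, $\pi^G$ is the Jeffreys prior.
\end{prop}

By Table~\ref{tab}, the function $u=(M'')^{-1/2}$ satisfies $u''=\delta^2u/4$. Hence classical families with proportional variances $M''$ have the same span and the same priors.

\subsection{Conditionally reducible natural exponential families}

The next result is Proposition 11 of VM, with the observations to which each implication refers made explicit. The basic families with simple quadratic variance function (NEF-SQVFs) and the enriched conjugate family are recalled in Appendix A1.

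\begin{prop}\label{prop:main}
For a cr-NEF, consider the condition
\begin{itemize}
\item[\rm(C)] for each $k$ and almost every $\bs_{[k-1]}$, the family of $S_k$ given $\bS_{[k-1]}=\bs_{[k-1]}$ is classical or degenerate.
\end{itemize}
\begin{itemize}
\item[i)] If a fiducial prior exists, then {\rm(C)} holds.
\item[ii)] Conversely, under {\rm(C)} there is a prior whose posterior is $h_{\bs}$ for almost every $\bs$ at which the fiducial distribution is defined. If interior values have positive probability, this prior is also fiducial at almost every other $\bs$.
\item[iii)] Each basic NEF-SQVF other than the negative-multinomial/hyperbolic-secant has a fiducial prior. It lies in the enriched conjugate family and does not depend on the sample size. If geometric means are used for the discrete components, the fiducial prior, the product of the conditional Jeffreys priors and the reference prior coincide, whatever the ordering of the $\phi_k$.
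\end{itemize}
\end{prop}

Parts i) and iii) follow from Proposition~\ref{prop:real} in a few lines, along the route taken by VM. Part ii) involves a point which their proof passes over. Proposition~\ref{prop:real} supplies a prior for each value of $\bs_{[k-1]}$, whereas a prior may not depend on the data, so these priors must be shown to agree. This is evident for the basic NEF-SQVFs. We prove it in general, even when (C) allows the row of Table~\ref{tab} and the affine map to change with $\bs_{[k-1]}$.

\section{Examples}\label{sec:ex}

\emph{Example 1} (Multinomial model). Every nondegenerate conditional law is binomial with span one, so \eqref{priors} gives
\[
\pi(\bphi)\propto\prod_{k=1}^d\frac{e^{\phi_k}}{1+e^{\phi_k}},\qquad
\pi^\ell(\bphi)\propto\prod_{k=1}^d\frac{1}{1+e^{\phi_k}},\qquad
\pi^G(\bphi)\propto\prod_{k=1}^d\frac{e^{\phi_k/2}}{1+e^{\phi_k}}.
\]
Under the last of these, which is the reference prior, the conditional cell probabilities are independent Be$(1/2,1/2)$ variables.

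\medskip\noindent
\emph{Example 2} (Boundary observations). The distinction between admissible and arbitrary observations in Proposition~\ref{prop:main} cannot be removed. Let $S_1$ be Bernoulli. Given $S_1=0$ let $S_2$ be N$(\phi_2,1)$, and given $S_1=1$ let $S_2$ follow any NEF $\mathcal F$ with natural parameter $\phi_2\in\R$. This is a cr-NEF, because every function of $s_1\in\{0,1\}$ is affine. It has no interior values, and the admissible ones have $s_1=0$.

The prior $e^{\phi_1}/(1+e^{\phi_1})$ is fiducial at every admissible $\bs$, even if $\mathcal F$ is not classical. Thus i) needs the boundary observations. If instead $\mathcal F$ is Poisson, (C) holds, but the second factor requires a prior constant in $\phi_2$ when $s_1=0$ and proportional to $e^{\phi_2}$ when $s_1=1$. Thus the last sentence of ii) needs its hypothesis.

\medskip\noindent
\emph{Example 3} (Location-scale models). For completeness we recall the pivotal argument, see \citet{Fraser1961}, which gives the other coincidence established by VM (Proposition 9). Let $X_1,\dots,X_n$ be independent with density $f((x-\te)/\sigma)/\sigma$, and set $Z_i=(X_i-X_1)/(X_2-X_1)$. Given the ancillary $\bz$, the pivots $U=(X_1-\te)/\sigma$ and $W=(X_2-X_1)/\sigma$ have density $g(u,w)\propto|w|^{n-2}\prod_if(u+wz_i)$. The step-by-step fiducial density of $(\sigma,\te)$ is therefore proportional to
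\[
g(w)\left|\frac{\partial w}{\partial\sigma}\right|\,g(u\mid w)\left|\frac{\partial u}{\partial\te}\right|
=g(u,w)\frac{|x_2-x_1|}{\sigma^3}\propto\frac1\sigma\prod_{i=1}^n\frac1\sigma f\Big(\frac{x_i-\te}{\sigma}\Big).
\]
This is the posterior under $1/\sigma$, the reference prior of \citet{FS1999}.

\section{Conclusions and final remarks}\label{sec:concl}

The characterization rests on the behaviour of \eqref{def} near three observations, for a single sample size. This is why the support of $\nu$ need not be known in advance.

The proof also gives a link with variance functions, a question raised by \citet[Section 5]{Letac2018}. In the notation of \eqref{mob} below, with $D=\beta\gamma-\alpha\kappa$ and $\mu=M'$, the variance is $(\beta-\kappa\mu)^2/D$ if $\delta=0$ and $\delta(\alpha-\gamma\mu)(\beta-\kappa\mu)/D$ if $\delta>0$. It is thus a product of two \emph{real} affine functions of the mean. Of the six quadratic families of \citet{Morris1982}, this excludes precisely the hyperbolic secant, whose variance is $r+\mu^2/r$.

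\section*{Appendix}

\subsection*{A1: Known facts on cr-NEFs and reference priors}

None of the following facts involves fiducial distributions, and none is used for Proposition~\ref{prop:real}.

\begin{enumerate}
\item In a cr-NEF the conditional cumulant transforms are affine in the conditioning variables \citep{CV2001}:
\begin{equation}\label{affine}
M_k(\phi_k;\bx)=\sum_{j<k}A_{kj}(\phi_k)x_j+B_k(\phi_k).
\end{equation}
The enriched conjugate family, improper members included, consists of the products over $k$ of exponentials of linear combinations of $\phi_k$, the $A_{kj}(\phi_k)$ and $B_k(\phi_k)$.

\item The basic NEF-SQVFs \citep{Casalis1996,CV2001} are the cr-NEFs for which the sum of $n$ observations has
\begin{equation}\label{sqvf}
M_k(\phi_k;\bx)=r_k(\bx)K_k(\phi_k),
\end{equation}
with the following choices, the names of the $K_k$ referring to Table~\ref{tab}.
\begin{itemize}
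\item Poisson/normal: $K_k$ is Poisson or normal, and $r_k$ is constant.
\item Multinomial: $K_k$ is binomial, and $r_k=nN-\sum_{j<k}x_j$.
\item Negative-multinomial: $K_k$ is negative-binomial, and $r_k=nR+\sum_{j<k}x_j$.
\item Negative-multinomial/gamma/normal: the first $m$ components are negative-multinomial; $K_{m+1}$ is gamma, with $r_{m+1}=nR+\sum_{j\le m}x_j$; the remaining $K_k$ are normal, with $r_k=x_{m+1}$.
\item Negative-multinomial/hyperbolic-secant: the first $d-1$ components are negative-multinomial; $K_d=-\log\cos\phi_d$ on a bounded interval, with $r_d=nR+\sum_{j<d}x_j$.
\end{itemize}

\item Suppose that the Fisher information is diagonal, and that its $k$-th entry is $a_k(\phi_k)$ times a function of the other coordinates. Then the $d$-group reference prior, computed on compact rectangles, is proportional to $\prod_ka_k(\phi_k)^{1/2}$ for every ordering \citep{DG1995}.
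\end{enumerate}

\subsection*{A2: Proofs}

\emph{Proof of Proposition~\ref{prop:real}: necessity.}\\
Let $\pi$ be a fiducial prior and $f_t(\te)=(M'(\te)-t)/\pi(\te)$. By \eqref{h}, identity \eqref{def} reads
\begin{equation}\label{key}
\int_{(-\infty,s]}f_t(\te)e^{\te t}\,\nu(dt)=c(s)e^{\te s},\qquad\te\in\Theta.
\end{equation}
Let $E$ be the set of $s$ for which \eqref{key} holds and $\nu((a,s])>0$ for all $a<s$. Its complement is null, since the points violating the second condition are covered by countably many null intervals.

\smallskip\noindent
\emph{Step 1: for each $s\in E$, $f_s'$ is a multiple of $e^{-\delta\te}$ for some $\delta=\delta(s)\ge0$.}
If $s$ is the least point of $E$, it is an atom and \eqref{key} says that $f_s$ is constant. Otherwise take $a<s$ in $E$. Subtract \eqref{key} at $a$ from \eqref{key} at $s$, divide by $e^{\te s}$ and differentiate in $\te$. This eliminates $c(s)$ and gives
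\begin{equation}\label{diff}
\frac{e^{(s-a)\te}}{\nu((a,s])}\int_{(a,s]}\frac{\partial}{\partial\te}\big\{f_t(\te)e^{\te(t-s)}\big\}\,\nu(dt)=\frac{(s-a)\,c(a)}{\nu((a,s])}.
\end{equation}
Let $a$ increase in $E$ to $s-\delta=\sup\{t\in E:t<s\}$, taking $a=s-\delta$ if the supremum is attained. The normalized restriction of $\nu$ to $(a,s]$ concentrates at $s$. Indeed, if $\delta=0$ the interval shrinks to $s$, while if $\delta>0$ then $\nu((a,s))\to0$ and $\nu(\{s\})=\nu((s-\delta,s])>0$. As the integrand is continuous in $t$, the left side of \eqref{diff} tends to $e^{\delta\te}f_s'(\te)$. The right side is free of $\te$, and hence so is this limit.

\smallskip\noindent
\emph{Step 2: three observations.}
If $E$ has only two points, the family is an affine image of the Bernoulli. Otherwise choose $s_1<s_2<s_3$ in $E$. Since $f_t$ is affine in $t$,
\[
f'_{s_2}=\lambda f'_{s_1}+(1-\lambda)f'_{s_3}\qquad\text{for some }0<\lambda<1.
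\]
Exponentials with different rates are linearly independent, so by Step 1 the functions $f'_{s_1}$ and $f'_{s_3}$ are multiples of the same $e^{-\delta\te}$. Put $w=\te$ if $\delta=0$ and $w=e^{-\delta\te}$ if $\delta>0$. Then $f_{s_1}$ and $f_{s_3}$ are affine in $w$, and so are their linear combinations $M'/\pi$ and $1/\pi$. Taking the ratio,
\begin{equation}\label{mob}
M'(\te)=\frac{\alpha+\beta w}{\gamma+\kappa w},
\end{equation}
with a denominator which does not vanish on $\Theta$.

\smallskip\noindent
\emph{Step 3: integration.}
By \eqref{mob}, up to an affine function of $\te$, $M$ is a multiple of
\[
\te^2\ \text{ or }\ \log|\te-\te_0|\quad\text{if }\delta=0,\qquad
e^{\pm\delta\te}\ \text{ or }\ \log\big|1\pm e^{-\delta(\te-\te_0)}\big|\quad\text{if }\delta>0.
\]
Reversing the sign of the exponent in the last expression changes it by an affine function. So in every case $M(\te)$ is $rK(b(\te-\te_0))$ plus an affine function, with $b\neq0$ and $K$ in Table~\ref{tab}; and $r>0$ because $M''>0$. In the binomial case $\Theta=\R$, since $M$ would diverge at a finite endpoint. The Laplace transform $e^M$ is then entire, and $r$, being a residue of its logarithmic derivative, is an integer. By uniqueness of Laplace transforms the family is classical. \fin

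\noindent
\emph{Proof of Proposition~\ref{prop:real}: sufficiency and formula \eqref{priors}.}\\
Let $q(y)$ be the Lebesgue density or the mass function of a variable $Y$ in Table~\ref{tab}. In the normal case $F_\eta(y)$ is a function of $y-r\eta$, so $h_y=rq(y)$. In the gamma case it is a function of $\eta y$, so $h_y=-yq(y)/\eta$. In both, the prior is $(K'')^{1/2}$.

In the Poisson, binomial and negative-binomial cases put $\varepsilon=0,-1,1$, respectively. Then $1/K'=e^{-\eta}-\varepsilon$, and the familiar recurrence $ye^{-\eta}q(y)=(r+\varepsilon(y-1))q(y-1)$ gives
\[
(rK'-y)\,q(y)=K'\,\big\{(r+\varepsilon y)q(y)-(r+\varepsilon(y-1))q(y-1)\big\}.
\]
The sum \eqref{h} telescopes, and
\[
h_y=(r+\varepsilon y)K'q(y),\qquad h_y^\ell=h_{y-1}=ye^{-\eta}K'q(y).
\]
Since $K''=e^{-\eta}(K')^2$, the right and left priors are $(K'')^{1/2}e^{\pm\eta/2}$.

Passing to $S=a+bY$ preserves right and left if $b>0$ and exchanges them if $b<0$. This yields $\pi$ and $\pi^\ell$ in \eqref{priors}, and $\pi^G$ is their geometric mean. \fin

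\noindent
\emph{Proof of Proposition~\ref{prop:main}, parts i) and iii).}\\
i) Fix all coordinates of $\bphi$ except $\phi_k$. By \eqref{cr} and Fubini's theorem, $\pi$ becomes a fiducial prior for almost every nondegenerate conditional family of $S_k$, and Proposition~\ref{prop:real} applies.

iii) The hyperbolic-secant component has a bounded natural parameter space, so it is not classical. In the other families, by \eqref{sqvf}, the $k$-th conditional Jeffreys prior is $K_k''(\phi_k)^{1/2}$ whatever $\bx$ and $n$. By \eqref{priors},
\[
\pi(\bphi)\propto\prod_kK_k''(\phi_k)^{1/2}e^{\delta_k\phi_k/2},\qquad\pi^G(\bphi)\propto\prod_kK_k''(\phi_k)^{1/2},
\]
where $\delta_k$ is $1$ for discrete components and $0$ for continuous ones. By Table~\ref{tab}, $\log K_k''$ is a linear combination of $\phi_k$ and $K_k$, so both priors are enriched conjugate. Finally, by \eqref{cr} the Fisher information is diagonal, with entries $K_k''(\phi_k)\,\mathrm{E}_{\bphi}\{r_k(\bS_{[k-1]})\}$. The expectation involves only $\phi_1,\dots,\phi_{k-1}$, so $\pi^G$ is the reference prior by fact 3 of Appendix A1. \fin

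\noindent
\emph{Proof of Proposition~\ref{prop:main}, part ii).}\\
Fix $k$, and write $\bx=\bs_{[k-1]}$ and $V_{\bx}=M_k''(\,\cdot\,;\bx)$. It suffices to show that, for the observations concerned, all the $V_{\bx}$ are multiples of one function. By Proposition~\ref{prop:real} and the remark after it, the conditional families then share a prior $\pi_k$, and $\prod_k\pi_k(\phi_k)$ is the required prior.

Up to constant factors, the variances of the classical families with natural parameter space $\Phi_k$ form the following set $\mathcal V$, in which $\delta>0$:
\[
\begin{array}{ll}
e^{b\te}\ \text{ and }\ \cosh^{-2}(\delta(\te-\te_0)/2),\quad b,\te_0\in\R, & \text{if }\Phi_k=\R;\\[1mm]
(\te-\te_0)^{-2}\ \text{ and }\ \sinh^{-2}(\delta(\te-\te_0)/2), & \text{if $\Phi_k$ is a half-line ending at }\te_0.
\end{array}
\]
This set is linearly independent. Indeed, only the hyperbolic functions have poles in the open upper half-plane, and each is determined by its lowest such pole. In a linear relation the lowest of all these poles could not cancel, so no hyperbolic term occurs, and the remaining functions are clearly independent.

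By (C), on a set $G$ of full measure $V_{\bx}$ is a nonnegative multiple of a member of $\mathcal V$. For almost every admissible $\bs$ we thus have $V_{\bx}=\rho v$, with $\rho>0$ and $v\in\mathcal V$. By Fubini's theorem we may also suppose that, for each $m<k$, some $\by\in G$ agrees with $\bx$ before the $m$-th coordinate and has $y_m>x_m$. If $\bs$ is interior, the same holds with $y_m<x_m$.

If all the $A_{kj}''$ in \eqref{affine} vanish, $V_{\bx}$ does not depend on $\bx$. Otherwise let $m$ be the last index with $A_{km}''\not\equiv0$, and take $\by$ as above with $y_m>x_m$. Then
\[
(y_m-x_m)\,A_{km}''=V_{\by}-\rho v.
\]
So the unique expansion of $A_{km}''$ in members of $\mathcal V$ has either one term, a multiple of $v$, or two terms, of which the one in $v$ is the only one with a negative coefficient. In both cases $v$ is determined by $A_{km}''$ and does not depend on $\bs$. This proves the first assertion.

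For the second, take such an $\bs$ which is interior, and let $v^*\ne v$ be in $\mathcal V$. Choose a linear functional $L$ equal to $1$ at $v^*$ and to $0$ on the rest of $\mathcal V$. The map $\by\mapsto L(V_{\by})$ is affine by \eqref{affine}, nonnegative on $G$, and zero at $\bx$. If $y_m$ were the last coordinate on which it depends, one of the two choices $y_m>x_m$, $y_m<x_m$ would make it negative. It therefore vanishes identically, and $V_{\by}$ is a multiple of $v$ for every $\by\in G$. \fin

\end{document}
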